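# On the Gain Margin of Stealth Under Non-Positive-Kernel Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial sensor attacks of degree at most $q$ can remain stealthy in a time-varying loop with $q$ integrators. For controllers with non-negative kernels, a bound on the loop gain guarantees this only below gain one. We ask how much further the guarantee extends for non-positive kernels. For a unity plant, and controllers that at time $t$ asymptotically forget the data received before $\theta t$, let $\gamma_q(\theta)$ be the resulting gain margin. For fixed $\theta\in(0,1)$, we prove that $\gamma_q(\theta)-1$ has exact order $q^{-\kappa(\theta)}$, with an exponent given explicitly through the Gamma function. We also find the leading term of $\gamma_q(\theta)-1$ as $\theta\to0$ for fixed $q$, and as $q\to\infty$ for controllers that forget at every ratio $\theta<1$.

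*Keywords:* False data injection, Linear time-varying systems, Volterra integral equations, Absolute stability

## 1. Introduction

An anomaly detector can only react to the part of an attack that reaches the signals it monitors. This is the basis of the system-theoretic study of false data injection attacks (FDIAs) in Pasqualetti et al. (2013) and Teixeira et al. (2015).

Hassan and Sandberg (2025) considered linear time-varying (LTV) loops with $q$ integrators and a detector that watches the controller output. They assumed a non-negative controller kernel and stability of an associated linear Volterra integral equation (LVIE). Under further regularity conditions, they showed that polynomial attacks of degree at most $q$ leave a bounded trace, which vanishes if the degree is less than $q$.

For non-positive kernels, that is, for negative feedback, they gave a simulation and noted that stability can be tested on the absolute value of the kernel. That test ignores the sign of the feedback, and it fails once the loop gain settles at one or above. This raises the question of how much gain the negative sign is worth. We show that the answer depends on how far back the controller remembers.

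The closest earlier results concern first-order delay equations. The $3/2$-theorems of Myshkis (1951) and Yorke (1970) give the sharp gain limit for negative feedback with bounded memory. Their extension to damped equations (Ivanov et al., 2002; Liz et al., 2003) corresponds, after a change of time, to our problem with $q=1$. For higher orders there are sufficient stability tests, such as the circle criterion (Zames, 1966) and those of Kao and Lincoln (2004) and Agarwal et al. (2015). We know of no earlier matching upper and lower bounds for chains of arbitrary length under feedback with memory.

We take a unity plant, as in both examples of Hassan and Sandberg (2025). The stealth margin $\gamma_q(\theta)$, defined in Section 3, is the loop gain below which their stealth conclusions hold for every non-positive kernel that forgets the data received before time $\theta t$. The contributions are as follows.

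1. **(long memory):** For every $q$ and $\theta\in(0,1)$, the margin is finite and exceeds one. For fixed $q$, it equals $1+2q\theta+o(\theta)$ as $\theta\to0$. Without a restriction on memory, the sign is therefore worth nothing.
2. **(long chains):** The main result is that, for fixed $\theta\in(0,1)$, the excess $\gamma_q(\theta)-1$ lies between two positive constant multiples of $q^{-\kappa(\theta)}$, where
$$
\kappa(\theta):=\max\Big\{\frac{\xi\eta}{\xi+\eta}:\ 0<\xi<1,\ \eta>0,\ \ \Gamma(1-\xi)^{1/\xi}\,\Gamma(1+\eta)^{1/\eta}\le\frac1\theta\Big\}. \tag{1}
$$
3. **(vanishing memory):** For controllers that forget at every ratio $\theta<1$, the classical circle and Nyquist bounds agree to leading order as $q\to\infty$. They give the much larger excess $(\pi^4/12+o(1))/\log^2q$.

Section 2 describes integrator chains in logarithmic time, and Section 3 formulates the problem. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. Three longer proofs are in the appendices.

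*Notations:* We write $x^\pm:=\max\{\pm x,0\}$. The symbol $*$ denotes convolution on $\mathbb R$, and $\Gamma$ is the Gamma function.

## 2. Preliminaries on Integrator Chains in Logarithmic Time

A chain of $q\ge1$ integrators at rest acts as
$$
(\mathcal Qu)(t)=\int_0^t\frac{(t-\tau)^{q-1}}{(q-1)!}\,u(\tau)\,d\tau .
$$
Put $t=e^s$ and $U(s):=u(e^s)$. A change of variables gives
$$
q!\,t^{-q}(\mathcal Qu)(t)=(w*U)(s),\qquad w(s):=qe^{-s}(1-e^{-s})^{q-1}\mathbf 1_{s>0}. \tag{2}
$$
The kernel $w$ is a log-concave probability density, and $e^sw(s)$ is non-decreasing. Its tail, for $r\ge0$, and its Laplace transform are
$$
T(r):=\int_r^\infty w=1-(1-e^{-r})^q\ge e^{-r},\qquad
W(z)=\prod_{j=1}^q\frac{j}{j+z}=\frac{\Gamma(1+z)\Gamma(q+1)}{\Gamma(q+1+z)} .
$$
Let $D:=\log q$ and $\Lambda(\lambda):=\log\Gamma(1-\lambda)$. By Stirling's formula,
$$
\Lambda_q(\lambda):=\log\int e^{\lambda x}w(D+x)\,dx=\log W(-\lambda)-\lambda D=\Lambda(\lambda)+O(1/q). \tag{3}
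$$
This holds uniformly on compact subsets of $(-\infty,1)$, and also for the derivatives. A long chain thus acts as a delay $D$ followed by a fixed amount of smoothing.

Throughout, $\ell:=\log(1/\theta)$. With $A(\xi):=\Lambda(\xi)/\xi$ and $B(\eta):=\Lambda(-\eta)/\eta$, the constraint in (1) reads $A(\xi)+B(\eta)\le\ell$.

**Lemma 1.** *For $\theta\in(0,1)$, the maximum in (1) is attained at a pair $(\xi,\eta)$ satisfying*
$$
A(\xi)+B(\eta)=\ell,\qquad \xi\Lambda'(\xi)-\Lambda(\xi)=-\eta\Lambda'(-\eta)-\Lambda(-\eta)=:I>0. \tag{4}
$$
*Moreover, $0<\kappa(\theta)<1$, with $\kappa(\theta)\to1$ as $\theta\to0$ and $\kappa(\theta)\sim3\ell/\pi^2$ as $\theta\to1$.*

*Proof.* The two expressions for $I$ are $\xi^2A'(\xi)$ and $\eta^2B'(\eta)$. They are positive because $\Lambda$ is strictly convex and $\Lambda(0)=0$. The sum $A+B$ tends to $0$ at the origin, and to $\infty$ as $\xi\to1$ or $\eta\to\infty$. The objective increases in both variables and vanishes on the axes. Hence the maximum is attained with the constraint active. The Lagrange condition for minimizing $1/\xi+1/\eta$ then gives (4).

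We have $\kappa<\xi<1$. Every fixed pair is feasible for small $\theta$, so $\kappa\to1$ as $\theta\to0$. As $\ell\to0$, feasible pairs tend to the origin, where $A+B\sim(\pi^2/12)(\xi+\eta)$. The last claim follows since $\xi\eta/(\xi+\eta)\le(\xi+\eta)/4$, with equality for $\xi=\eta$. $\square$

## 3. System Description and Problem Formulation

### 3.1 Setup

The controller is the operator
$$
(\mathcal Cz)(t)=\int_0^tg(t,\tau)z(\tau)\,d\tau,
$$
where $g$ is continuous on $0\le\tau\le t$. This covers the state-space controllers of Hassan and Sandberg (2025), but we do not require a finite-dimensional realization.

The controller output $u$ drives the chain $\mathcal Q$, the plant is the identity, and the attack $y_{\rm a}$ is added to the measurement. Thus $u$ is the unique continuous solution of the LVIE
$$
u=\mathcal C\mathcal Qu+\phi,\qquad \phi=\mathcal Cy_{\rm a}. \tag{5}
$$

**Definition 1.** The *loop gain* of the controller is
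$$
\limsup_{t\to\infty}\int_0^t|g(t,\tau)|\,\frac{\tau^q}{q!}\,d\tau. \tag{6}
$$
The controller has *forgetting ratio* $\theta\in(0,1)$ if
$$
\lim_{t\to\infty}\int_0^{\theta t}|g(t,\tau)|(1+\tau)^q\,d\tau=0. \tag{7}
$$
It has forgetting ratio $1$ if (7) holds for every $\theta<1$.

When $g$ has one sign, the integral in (6) is the absolute row integral of the kernel of (5). This is the quantity that enters the stability theory of Tsalyuk (1979). Both example controllers of Hassan and Sandberg (2025) have forgetting ratio $1$.

### 3.2 Problem Statement

The attacks are $y_{\rm a}(t)=ht^a/a!$, with $h\ne0$ and integer degree $a\ge0$. Following Hassan and Sandberg (2025), an attack is *$\epsilon$-stealthy* if $\sup_t|u(t)|\le\epsilon$. It is *untraceable* if, in addition, $u(t)\to0$. We say *stealthy* when $u$ is bounded, since any prescribed $\epsilon$ is then met by scaling $h$.

**Definition 2.** The *stealth margin* $\gamma_q(\theta)$ is the supremum of all $\gamma$ with the following property. Against every controller with $g\le0$, forgetting ratio $\theta$ and loop gain at most $\gamma$, all attacks with $a\le q$ are stealthy, and all attacks with $a<q$ are untraceable.

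**Remark 1.** For $g\ge0$, the corresponding margin is exactly one. A gain below one suffices by the small-gain argument. Conversely, suppose that (7) holds and that the integral in (6) converges to $\gamma\ge1$. For $y_{\rm a}=t^q/q!$, equations (2) and (5) give $u\ge0$ and $\liminf u\ge\gamma(1+\liminf u)$. Hence $u\to\infty$.

> **Problem 1.** Does $\gamma_q(\theta)$ exceed one, and how does the excess depend on the chain length $q$ and the forgetting ratio $\theta$?

## 4. The Stealth Margin of Non-Positive-Kernel Feedback

### 4.1 Two Tests in Logarithmic Time

The first test shows that stealth can only be lost through an oscillation that sustains itself over an infinite past.

**Definition 3.** An *orbit of gain $\gamma$* is a pair $(v,y)$ of functions on $(-\infty,0]$, with $v$ bounded and measurable, such that $y=w*v$, $|y|\le1=y(0)$, and
$$
-\gamma\max_{[s-\ell,s]}y^+\ \le\ v(s)\ \le\ \gamma\max_{[s-\ell,s]}y^-\qquad\text{for all }s\le0. \tag{8}
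$$

Condition (8) is the feedback condition of Yorke (1970). It gives $|v|\le\gamma$, so every orbit has $\gamma\ge1$.

**Lemma 2.** *Let $\theta\in(0,1]$. If every orbit has gain at least $\gamma_0$, then $\gamma_q(\theta)\ge\gamma_0$.*

The second test turns a periodic oscillation into a controller.

**Lemma 3.** *Let $\theta\in(0,1]$ and $\gamma>0$. Let $v\not\equiv0$ be continuous and periodic, and put $y=w*v$. Suppose that, for $\varsigma=\pm1$ and every $s$ in the closure of $\{\varsigma v>0\}$,*
$$
\varsigma v(s)<\gamma\max_{[s-\ell,s]}(-\varsigma y). \tag{9}
$$
*Then there is a controller with $g\le0$, forgetting ratio $\theta$ and loop gain at most $\gamma$, against which no attack $ht^a/a!$ is stealthy. In particular, $\gamma_q(\theta)\le\gamma$.*

The proofs are in Appendices A and B.

To apply Lemma 2, we measure how far an orbit of gain $\gamma=1+\delta$ is from its extreme values. For integers $k\ge0$, define the deficits
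$$
d_k:=1-(-1)^ky,\qquad \bar d_k:=\min\{1,d_k\},\qquad f_k:=1-(-1)^kv/\gamma .
$$
They are non-negative, and $f_k+f_{k+1}=2$.

**Lemma 4.** *For every orbit and all $s,s'\le0$:*

a) $(w*f_k)(s)\le d_k(s)+\delta$.

b) $f_k(s)\ge\min_{[s-\ell,s]}\bar d_{k+1}$.

c) $\bar d_k(s)+\bar d_{k+1}(s')+2\delta\ge e^{-|s-s'|}$.

*Proof.* Part a) follows from $\gamma\,w*f_k=d_k+\delta$, and part b) restates (8). Part c) is clear if either deficit is at least $1$. Otherwise, a) and $f_k+f_{k+1}=2$ bound its left side from below by
$$
2\int\min\{w(x),w(x+r)\}\,dx,\qquad r:=|s-s'|.
$$
This is at least $2e^{-r}$, because $w(x+r)\ge e^{-r}w(x)$. $\square$

### 4.2 Stealth and the Memory of the Controller

We first fix the length of the chain.

**Theorem 1.** *For every $q\ge1$ and $\theta\in(0,1)$, we have $1<\gamma_q(\theta)<\infty$. If $(1-\theta)^q>1/2$, then*
$$
\gamma_q(\theta)\le\frac1{2(1-\theta)^q-1}. \tag{10}
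$$
*For fixed $q$, $\gamma_q(\theta)=1+2q\theta+o(\theta)$ as $\theta\to0$.*

*Proof.* For $v(s)=\sin(2\pi s/\ell)$, the function $y$ is a non-zero sinusoid, and every window $[s-\ell,s]$ contains a full period. So (9) holds for large $\gamma$, and the margin is finite.

Next take the square wave with $v=1$ on $(0,\ell)$ and $v(s+\ell)=-v(s)$. It satisfies
$$
-y(0)\ge1-2T(\ell)=2(1-\theta)^q-1,
$$
and $0\in[s-\ell,s]$ for every $s\in[0,\ell]$. Approximate it by continuous antiperiodic functions with the same signs and $|v|\le1$. Then (9) holds for every $\gamma$ above the right side of (10), which proves (10).

For the lower bound, fix $b>0$ and put $m:=\int_0^bw=(1-e^{-b})^q$. We claim that every orbit satisfies
$$
\delta\ge\Big(\frac1{2T(\ell+2b)}+\frac{e^b}{m^2}\Big)^{-1}. \tag{11}
$$
We may assume $\delta<m^2e^{-b}$, since (11) is otherwise immediate.

Since $d_0(0)=0$, Lemma 4a) gives $(w*f_0)(0)\le\delta$. Hence $f_0\le\delta/m<1$ at some point of $[-b,0]$. By Lemma 4b), there is $r\in[0,\ell+b]$ with $d_1(-r)\le\delta/m$. Lemma 4a) then gives $(w*f_1)(-r)\le2\delta/m$.

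For $x\ge b$ we have $w(r+x)\le e^{-r}w(x)/m$. Also, $e^{-r}\le e^bT(r+b)$. Therefore
$$
\delta\ge\int_b^\infty w(r+x)\big(2-f_1(-r-x)\big)dx
\ge2T(r+b)-\frac{2\delta e^{-r}}{m^2}
\ge2T(\ell+2b)\Big(1-\frac{e^b\delta}{m^2}\Big).
$$
Rearranging gives (11), so $\gamma_q(\theta)>1$ by Lemma 2.

As $\theta\to0$, the right side of (11) is asymptotic to $2q\theta e^{-2b}$. Letting $b\to0$ and using (10) proves the last claim. $\square$

We now fix $\theta$ and let the chain grow. The next lemma, proved in Appendix C, is the central estimate.

**Lemma 5.** *For every $\theta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $q$, every orbit satisfies $\delta\ge c\,q^{-\kappa(\theta)}$.*

**Theorem 2.** *For every $\theta\in(0,1)$ there are constants $c_\theta,C_\theta>0$ such that*
$$
1+c_\theta\,q^{-\kappa(\theta)}\ \le\ \gamma_q(\theta)\ \le\ 1+C_\theta\,q^{-\kappa(\theta)}\qquad\text{for all }q\ge1 .
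$$

*Proof.* By Theorem 1, it suffices to treat large $q$. The lower bound follows from Lemmas 2 and 5.

For the upper bound, take $(\xi,\eta)$ from Lemma 1 and set
$$
p:=D+A(\xi),\qquad \xi_q:=(1-1/D)\xi,\qquad \eta_q:=(1-1/D)\eta .
$$
By (3) and (4),
$$
\begin{aligned}
\log W(-\xi_q)-\xi_qp&=\xi_q\big(A(\xi_q)-A(\xi)\big)+O(1/q),\\
\log W(\eta_q)+\eta_q(p-\ell)&=\eta_q\big(B(\eta_q)-B(\eta)\big)+O(1/q).
\end{aligned}
$$
Since $A',B'>0$, both right sides are at most $-c/D$ for some $c>0$. So for $\gamma=1+Cq^{-\kappa}$, with any fixed $C$ and large $q$,
$$
\gamma W(-\xi_q)e^{-\xi_qp}\le1,\qquad \gamma W(\eta_q)e^{\eta_q(p-\ell)}\le1. \tag{12}
$$

Let $\alpha(s):=2e^{-\xi_qs}$ and $\beta(s):=2e^{-\eta_q(p-s)}$. Define $v:=(1-\alpha-\beta)^+$ on $[0,p]$, and extend it by $v(s+p)=-v(s)$. This function is continuous, and it is non-zero for large $q$.

Outside $[0,p]$ we have $1-\alpha-\beta\le-1$. Hence $v\ge1-\alpha-\beta$ on all of $\mathbb R$, and
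$$
y=w*v\ge1-W(-\xi_q)\alpha-W(\eta_q)\beta .
$$
Using $-y(s)=y(s+p)$ and (12), we obtain
$$
-\gamma y(s)\ge\gamma-\alpha(s)-e^{\eta\ell}\beta(s),\qquad
-\gamma y(s-\ell)\ge\gamma-e^{\xi\ell}\alpha(s)-\beta(s).
$$
The better of these two bounds gives
$$
\gamma\max_{[s-\ell,s]}(-y)\ge\gamma-\alpha(s)-\beta(s)-e^{(\xi+\eta)\ell}\min\{\alpha(s),\beta(s)\}.
$$
Finally,
$$
\min\{\alpha,\beta\}\le\alpha^{\eta/(\xi+\eta)}\beta^{\xi/(\xi+\eta)}=2e^{-(1-1/D)\kappa p}=O(q^{-\kappa}).
$$
For $C$ large enough, depending only on $\theta$, condition (9) therefore holds for $\varsigma=1$. By antiperiodicity it holds for $\varsigma=-1$ as well, and Lemma 3 applies. $\square$

**Remark 2.** The construction explains formula (1). The controller reads its newest data on the rising side of each plateau and its oldest data on the falling side. This widens the plateau by $\ell$ and offsets the smoothing by the chain. The constraint in (1) says which edge decay rates $\xi,\eta$ can be maintained in this way. The excess gain only has to cover the loss where the two edges meet.

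Finally, we consider controllers that forget too quickly to use this mechanism.

**Theorem 3.** *For every $q\ge1$,*
$$
\gamma_q(1)\ge\Big(\sup_{\omega\ge0}\,[-\operatorname{Re}W(i\omega)]\Big)^{-1}, \tag{13}
$$
*with the convention $1/0=\infty$. For $q\ge3$, we also have $\gamma_q(1)\le|W(i\omega_0)|^{-1}$, where $\omega_0$ solves $\sum_{j=1}^q\arctan(\omega_0/j)=\pi$. Consequently,*
$$
\gamma_q(1)=1+\frac{\pi^4/12+o(1)}{\log^2q}\qquad(q\to\infty).
$$

*Proof.* The lower bound is the circle-criterion argument. For $\ell=0$, condition (8) gives $vy\le-v^2/\gamma$. For $b\in(0,1)$, the function $\tilde v:=e^{bs}v\,\mathbf 1_{s\le0}$ is non-zero and square integrable. Parseval's identity yields
$$
-\frac{\|\tilde v\|_2^2}{\gamma}\ge\int_{-\infty}^0e^{2bs}vy\,ds\ge\|\tilde v\|_2^2\,\inf_\omega\operatorname{Re}W(i\omega-b).
$$
As $b\to0$, $W(i\omega-b)\to W(i\omega)$ uniformly in $\omega$. Lemma 2 now gives (13).

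For the upper bound, take
$$
v(s):=\sin(\omega_0s)\min\big\{1,\ (|\sin\omega_0s|/b-1)^+\big\}.
$$
It differs from $\sin\omega_0s$ by $O(b)$, on a set of measure $O(b)$ per period. Hence $y=-|W(i\omega_0)|\sin\omega_0s+O(b^2)$. On the support of $v$ we have $|\sin\omega_0s|\ge b$. Thus (9) holds for any $\gamma>|W(i\omega_0)|^{-1}$ once $b$ is small.

For the asymptotics, the phase lag of $W(i\omega)$ is $\omega\sum_{j\le q}j^{-1}+O(\omega^3)$, so $\omega_0\sim\pi/D$. As $q\to\infty$ and $\omega\to0$,
$$
|W(i\omega)|^{-1}=\prod_{j\le q}(1+\omega^2/j^2)^{1/2}=1+(\pi^2/12+o(1))\,\omega^2 .
$$
This evaluates the upper bound.

Now fix $b\in(0,1)$. For $\omega\le(1-b)\omega_0$, the lag is at most $(1-b)\pi+o(1)$, so $-\operatorname{Re}W(i\omega)\le\cos(b\pi/2)<1$ for large $q$. For larger $\omega$, we have $-\operatorname{Re}W(i\omega)\le|W(i(1-b)\omega_0)|$. Insert these bounds in (13), let $q\to\infty$, and then let $b\to0$. $\square$

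## 5. Numerical Examples

### Example 1 (Vanishing memory)

Let $q=2$. Take the non-positive-kernel controller of Hassan and Sandberg (2025) and give it an arbitrary continuous output gain $k(t)\in[0,\bar k]$:
$$
\dot x=-(3t^2+0.5)x+(\mathcal Qu+y_{\rm a}),\qquad u=-k(t)x .
$$
Its forgetting ratio is $1$, and its loop gain is at most $\bar k/6$. By Remark 1, the absolute-value test already fails for $k\equiv6$.

Here
$$
-\operatorname{Re}W(i\omega)=\frac{2(\omega^2-2)}{(1+\omega^2)(4+\omega^2)}\le\frac2{9+6\sqrt2}.
$$
By Theorem 3, parabolic attacks are stealthy and ramp attacks are untraceable for every such $k(\cdot)$, provided that $\bar k<27+18\sqrt2\approx52.46$.

### Example 2 (Proportional memory)

For the double integrator, Example 1 gives $\gamma_2(1)>8.74$, whereas (10) gives $\gamma_2(0.01)<1.042$. Memory thus removes almost all of the excess margin.

For long chains, formula (1) gives the following rounded exponents.

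| $\theta$ | $0.9$ | $0.5$ | $1/\pi$ | $0.1$ |
|---|---|---|---|---|
| $\kappa(\theta)$ | $0.032$ | $0.207$ | $0.333$ | $0.598$ |

As a check, the pair $(\xi,\eta)=(1/2,1)$ is feasible at $\theta=1/\pi$, because $\Gamma(1/2)^2\Gamma(2)=\pi$. It gives $\kappa(1/\pi)\ge1/3$.

## 6. Conclusion

For a unity plant, negative feedback keeps polynomial attacks of degree at most $q$ stealthy beyond loop gain one, by an amount set by the controller's memory. The excess is asymptotic to $2q\theta$ as $\theta\to0$ with $q$ fixed, and it has exact order $q^{-\kappa(\theta)}$ for fixed $\theta\in(0,1)$. For $\theta=1$ it decays only like $1/\log^2q$.

The controllers behind the upper bounds expose the attacks by destabilizing (5). They show where the guarantee ends and are not proposed as defenses. We have not determined the exact margin for a given $q\ge2$ and $\theta\in(0,1)$, nor whether $q^{\kappa(\theta)}(\gamma_q(\theta)-1)$ converges.

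## Appendix A. Proof of Lemma 2

Consider a controller with $g\le0$, forgetting ratio $\theta$ and loop gain $\gamma<\gamma_0$. By (6) and (7), the input $\phi=\mathcal Cy_{\rm a}$ is bounded for $a\le q$ and tends to $0$ for $a<q$. It suffices to show that $u$ inherits each of these properties from $\phi$.

Put $Y:=w*U$. By (2), equation (5) becomes
$$
U(s)=-\int Y\,d\mu_s+\phi(e^s), \tag{A.1}
$$
where $\mu_s$ is the image of $|g(e^s,\tau)|\tau^q\,d\tau/q!$ under $\tau\mapsto\log\tau$. These are non-negative measures on $(-\infty,s]$. Their masses are bounded and have upper limit $\gamma$. Their mass outside $[s-\ell',s]$ tends to $0$, where $\ell'=\ell$ if $\theta<1$, and $\ell'>0$ is arbitrary if $\theta=1$.

By (A.1), it is enough to exclude the following two cases.

1. The input $\phi$ is bounded and $Y$ is unbounded. In this case, choose $s_n\to\infty$ with $|Y(s_n)|=\sup_{s\le s_n}|Y(s)|\to\infty$.
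2. The input $\phi$ tends to $0$, $Y$ is bounded, and $L:=\limsup_{s\to\infty}|Y(s)|>0$. In this case, choose $s_n\to\infty$ with $|Y(s_n)|\to L$.

In either case, define on $(-\infty,0]$
$$
v_n:=U(s_n+\cdot)/Y(s_n),\qquad y_n:=Y(s_n+\cdot)/Y(s_n)=w*v_n .
$$
The $v_n$ are uniformly bounded by (A.1), so a subsequence converges weak-$*$ to some $v$. The $y_n$ are equicontinuous, so they converge locally uniformly to $y=w*v$. By the choice of $s_n$, we have $|y|\le1=y(0)$.

By (A.1), the pair $(v_n,y_n)$ satisfies (8) with window $\ell'$, up to an error that tends to $0$ locally uniformly. Hence $(v,y)$ satisfies (8) almost everywhere, after letting $\ell'\downarrow0$ if $\theta=1$. Setting $v=0$ on the exceptional null set gives an orbit of gain $\gamma<\gamma_0$. This is a contradiction. $\square$

## Appendix B. Proof of Lemma 3

*Step 1: a controller with a growing solution.* Let $V(s):=e^{\nu s}v(s)$ and $Y:=w*V$. As $\nu\to0$, $e^{-\nu s}Y(s)\to y(s)$ uniformly. By periodicity and compactness, $(V,Y)$ therefore satisfies (9) for some $\nu>0$.

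Fix $\varsigma$ and a point $s$ in the closure of $\{\varsigma v>0\}$. By strictness and continuity, there are an open interval $J\ni s$ and an interval $J'$ with
$$
\gamma\inf_{J'}(-\varsigma Y)>\sup_J|V| .
$$
They can be chosen so that $J-J'\subset(0,\ell)$ if $\ell>0$, and $J-J'\subset(0,1/(1+|s|))$ if $\ell=0$.

Take a locally finite subcover and a partition of unity for each sign. This gives continuous functions $\rho_j\ge0$, supported in $J_j$, with
$$
V=\sum_j\varsigma_j\rho_j,\qquad |V|=\sum_j\rho_j .
$$
Let $\psi_j$ be a continuous probability density supported in $J_j'$, and define
$$
k(s,s'):=\sum_j\frac{\rho_j(s)\psi_j(s')}{\left|\int\psi_jY\right|}\ge0 .
$$
Then
$$
\int k(s,s')\,ds'\le\gamma,\qquad V(s)=-\int k(s,s')Y(s')\,ds' .
$$

The function $v$ has a zero $s_1$, since otherwise $v$ and $y$ would have the same constant sign, contrary to (9). Note that $k(s_1,\cdot)=0$. Put $t_1:=e^{s_1}$ and
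$$
g_0(t,\tau):=-q!\,\tau^{-q-1}k(\log t,\log\tau)\,\mathbf 1_{t\ge t_1}.
$$
This kernel vanishes for $\tau\le t_0$, for some $t_0\in(0,t_1)$. It is continuous and non-positive, with forgetting ratio $\theta$ and loop gain at most $\gamma$. Let $\mathcal C_0$ be its operator. By (2), the unbounded continuous function $u^*(t):=V(\log t)$ satisfies $u^*=\mathcal C_0\mathcal Qu^*$ for $t\ge t_1$.

*Step 2: excitation by every attack.* Let $\chi$ be smooth, equal to $0$ on $[0,t_0/2]$ and to $1$ on $[t_0,\infty)$. The function $\hat u:=(\chi\mathcal Qu^*)^{(q)}$ is unbounded. The input $\phi:=\hat u-\mathcal C_0\mathcal Q\hat u$ is continuous and supported in $[t_0/2,t_1]$. By linearity, for at least one choice $\rho\in\{\phi^+,\phi^-\}$, the solution of $r=\mathcal C_0\mathcal Qr+\rho$ is unbounded.

Let $\psi$ be a continuous probability density supported in $(0,t_0/2)$. For $b>0$, set
$$
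g(t,\tau):=g_0(t,\tau)-b\,\rho(t)\psi(\tau)\le0 .
$$
This changes neither the loop gain nor the forgetting ratio. Under this controller, $u=0$ on $[0,t_0/2]$. Its response to an attack is therefore
$$
u=u_0-b\Big(\int\psi\,y_{\rm a}\Big)r,
$$
where $u_0$ is the response under $g_0$.

For $y_{\rm a}=ht^a/a!$ the integral is non-zero. So for each degree $a$, at most one value of $b$ makes $u$ bounded, and that value does not depend on $h$. Any $b>0$ outside this countable set proves the lemma. $\square$

## Appendix C. Proof of Lemma 5

Starting from the maximum at $s=0$, we follow two backward paths along which $y$ is nearly extreme with alternating signs. One path takes long steps and the other takes short steps. Points of opposite sign must then pass each other, and Lemma 4c) turns this into a bound on $\delta$. The paths are found by Cramér's exponential change of measure (see Dembo and Zeitouni, 1998).

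Fix an orbit. By (11), $\delta>0$. Take $\xi,\eta,I$ from Lemma 1. Throughout, $q$ is large, and $c,C$ are positive constants that depend only on $\theta$.

*Step 1: paths with small deficits.* Let $\lambda\in\{\xi,-\eta\}$. Let $X_1,X_2,\dots$ be independent with density $e^{\lambda x-\Lambda_q(\lambda)}w(D+x)$, and put
$$
S_k:=\sum_{j=1}^k\big(\lambda X_j-\Lambda_q(\lambda)\big).
$$
By (3) and (4), the increments have mean $I+O(1/q)$ for *both* values of $\lambda$. Their variances converge to a positive limit, and $\mathbb Ee^{c|X_1|}\le C$.

Define $s_0:=0$ and
$$
s_{k+1}:=s_k-D-X_{k+1}-\sigma_{k+1},
$$
where $\sigma_{k+1}$ is the smallest number in $[0,\ell]$ that minimizes $\bar d_{k+1}(s_{k+1})$. Since $D+X_{k+1}>0$, the path stays in $(-\infty,0]$. Lemma 4a) and b) give
$$
\mathbb E\big[\bar d_{k+1}(s_{k+1})e^{-S_{k+1}}\,\big|\,X_1,\dots,X_k\big]
\le e^{-S_k}\min\{1,(w*f_k)(s_k)\}
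\le e^{-S_k}\big(\bar d_k(s_k)+\delta\big).
$$
Hence, for $R\ge1$,
$$
N_k:=\bar d_k(s_k)e^{-S_k}+\delta\Big(R-\sum_{0\le j<k}e^{-S_j}\Big)
$$
is a supermartingale with $N_0=\delta R$.

Stop it at the first $k$ for which $\sum_{j\le k}e^{-S_j}>R$. The stopped process is non-negative. By the maximal inequality, it exceeds $\delta R^2$ with probability at most $1/R$.

Stopping requires $\sum_je^{-S_j/2}>\sqrt R$. By (3) and the strict convexity of $\Lambda$,
$$
\mathbb Ee^{-S_j/2}=e^{j(\Lambda_q(\lambda/2)-\Lambda_q(\lambda)/2)}\le e^{-cj}.
$$
So stopping has probability at most $C/\sqrt R$, by Markov's inequality. Therefore the event
$$
\Omega:=\big\{\bar d_k(s_k)\le\delta R^2e^{S_k}\ \text{for all }k\ge0\big\} \tag{C.1}
$$
has probability at least $1-C/\sqrt R$.

*Step 2: paths that reach a given level at a given step.* Put
$$
K:=\kappa\,(D+A(\xi)+1),\qquad \mathcal N:=\{n\in\mathbb Z:\ |n-K/I|\le\sqrt D\}.
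$$
For $n\in\mathcal N$ and a constant $C_0$, let $E_n$ be the event that $S_n\in[K,K+1]$ and that, for all $0\le k<n$,
$$
S_n-S_k\ge\frac{(n-k)I}2-C_0,\qquad |X_{k+1}|\le C_0+\frac{(n-k)I}4 . \tag{C.2}
$$
We claim that $\mathbb P(E_n)\ge c/\sqrt D$ for a suitable $C_0=C_0(\theta)$.

By Chernoff's bound, (C.2) fails at index $k$ with probability at most $Ce^{-c(C_0+n-k)}$. Let $m:=\lfloor n/2\rfloor$. Using also Chebyshev's inequality, fix $C_0$ so large that the following event has probability at least $1/2$: condition (C.2) holds for all $m\le k<n$, and $|S_n-S_m-(n-m)I|\le C_0\sqrt D$.

This event depends only on $X_{m+1},\dots,X_n$. On it, the requirement $S_n\in[K,K+1]$ asks $S_m$ to lie in a unit interval within distance $C\sqrt D$ of its mean.

The density of $S_m$ is log-concave, because convolution preserves log-concavity (Ibragimov, 1956). By Lyapunov's central limit theorem, $S_m$ has probability at least $c$ of lying in each of the two intervals of length $\sqrt D$ adjacent to the range just described. Its density is thus at least $c/\sqrt D$ at some point on each side of that range. By log-concavity, the same bound holds throughout the range.

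Finally, (C.2) fails for some $k<m$ with probability at most $Ce^{-cD}$, which is $o(1/\sqrt D)$. This proves the claim.

*Step 3: matching the two paths.* If $E_n$ and $E_{n'}$ both occur with $n'<n$, then (C.2) gives $(n-n')I/2\le C_0+1$. So at most $C$ of these events occur together.

Call $n\in\mathcal N$ *lost* if $E_n\cap\Omega$ is empty. Then
$$
\#\{\text{lost }n\}\cdot\frac c{\sqrt D}\le\sum_{n\text{ lost}}\mathbb P(E_n)\le C\,\mathbb P(\Omega^c)\le\frac C{\sqrt R}.
$$
Fix $R=R(\theta)$ so that at most $\sqrt D/2$ indices are lost for each value of $\lambda$. The set $\mathcal N$ contains at least $2\sqrt D-2$ pairs $(n,n+1)$. Hence there is an $n$ such that $n$ is not lost for $\lambda=\xi$ and $n+1$ is not lost for $\lambda=-\eta$.

Choose an outcome in $E_n\cap\Omega$ for $\lambda=\xi$. Choose an outcome in $E_{n+1}\cap\Omega$ for $\lambda=-\eta$, and mark its variables with primes.

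*Step 4: the paths cross.* Let $\Delta_k:=s_k-s'_{k+1}$. Then $\Delta_0\ge0$. By the definitions of $S_n$ and $S'_{n+1}$, together with (3) and (4),
$$
\begin{aligned}
\Delta_n&\le D+(n+1)\ell+\sum_{j\le n+1}X'_j-\sum_{j\le n}X_j\\
&\le D+(n+1)\ell-\frac K\eta-(n+1)B(\eta)-\frac K\xi-nA(\xi)+O(n/q)\\
&=D+A(\xi)-\frac K\kappa+o(1)=-1+o(1).
\end{aligned}
$$
Thus $\Delta_k\ge0>\Delta_{k+1}$ for some $k<n$. Put $j:=n-k$. Applying (C.2) to both paths gives
$$
0\le\Delta_k\le\Delta_k-\Delta_{k+1}\le|X_{k+1}|+|X'_{k+2}|+\ell\le2C_0+\ell+jI/2
$$
and
$$
\max\{S_k,\ S'_{k+1},\ 0\}\le K+1+C_0-jI/2 .
$$
The bound on the entry $0$ follows from (C.2) at index $0$.

Now apply Lemma 4c) at the points $s_k$ and $s'_{k+1}$, and use (C.1):
$$
e^{-2C_0-\ell-jI/2}\le\bar d_k(s_k)+\bar d_{k+1}(s'_{k+1})+2\delta\le2\delta(R^2+1)\,e^{K+1+C_0-jI/2}.
$$
The factors $e^{-jI/2}$ cancel, which leaves $\delta\ge c\,e^{-K}$. Since $K=\kappa(\theta)\log q+O(1)$, the lemma follows. $\square$
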